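# The Exact Performance Bias of $W$-step MDPs: Stochasticity, Value Span, and Adaptive Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning, an agent can save observations and policy queries by committing to $W$ actions at a time. The price is a *performance bias*: the best such agent earns less than the best closed-loop one. Known bounds in terms of the stochasticity $\delta$ of the transitions grow as $\delta/(1-\gamma)^2$, where $\gamma$ is the discount factor. In this paper, we determine the worst-case bias exactly, as a function of $\gamma$, $W$, $\delta$, and the span $B$ of the optimal value function. The answer is piecewise linear in $B$, with three pieces. For windows within the effective horizon it has order $\min\{1,\delta(W+B)\}/(1-\gamma)$, so one horizon factor is replaced by $W+B$. Without a span constraint, we find the exact bias for every horizon and every number of actions. This shows that the bound originally stated for $W$-step MDPs needs a larger constant. Finally, we solve the same problem for adaptive windows with an equal observation budget. Fixed windows are minimax optimal exactly when $B$ is at most an explicit threshold.

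## 1 Introduction

*Reinforcement learning* (RL, Sutton and Barto, 2018) usually assumes that the agent sees the state before every action. When sensing or evaluating the policy is expensive, it is attractive to run several actions open loop. This protocol has been studied as *planning under periodic observations* (Rossi and Shell, 2022) and as *action chunking* (Li et al., 2025). The paper introducing `MetaStep`, cited below as [MS], calls it a *$W$-step Markov decision process* ($W$-MDP).

No learning algorithm running in the $W$-MDP can recover the gap between the optimal value $V^*$ and the optimal $W$-step value $V_W^*$. Theorem 2.1 of [MS] relates this gap to $D(P)$, the largest probability that a transition misses its most likely outcome. For rewards with unit range, it states that

$$V^*(s)-V_W^*(s)\le \kappa\, D(P),\qquad \kappa:=\frac{\gamma}{(1-\gamma)^2}-\frac{W\gamma^W}{(1-\gamma^W)^2}. \tag{1}$$

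The strongest other result we know is due to Li et al. (2025, Section 4.3 and Proposition 4). For $D(P)\le\delta$, it gives

$$V^*(s)-V_W^*(s)\le \frac{\gamma\varepsilon}{(1-\gamma)\bigl(1-(1-\varepsilon)\gamma^W\bigr)},\qquad \varepsilon=3\bigl(1-(1-\delta)^{W-1}\bigr). \tag{2}$$

Both bounds charge every deviation as if it were irreversible. On long horizons, they are comparable to the whole value range as soon as $\delta$ reaches $1-\gamma$. Neither comes with a lower bound in terms of $D(P)$. Moreover, $D(P)=1$ whenever the noise has a density.

**Original Contribution.** We replace these bounds with an exact formula that also accounts for how much an error can cost.

- In Section 2, we introduce *predictability*, a condition weaker than $D(P)\le\delta$ that also covers continuous noise.
- In Section 3, we compute the worst-case bias for every discount factor, window, stochasticity level, and value span (Theorem 3.1). We then treat every horizon and number of actions without a span constraint (Theorem 3.3). These results strictly improve (2). They also show that (1) is false as stated and becomes true when doubled (Corollary 3.4).
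- In Section 4, we compute the worst-case bias of adaptive windows (Theorem 4.1), a direction left open in [MS].

Section 5 credits earlier work, and Appendix A contains the proofs.

## 2 Setting

We first fix the notation (Section 2.1) and then state the condition used by our upper bound (Section 2.2).

### 2.1 Preliminaries

**Markov Decision Processes.** An MDP $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma)$ has standard Borel state and action spaces, a transition kernel $P$, a Borel reward $r:\mathcal S\times\mathcal A\to[0,1]$, and a discount factor $\gamma\in(0,1)$. For rewards in $[-R_{\max},R_{\max}]$, all biases and spans below are measured in units of $2R_{\max}$. The horizon is infinite except in Theorem 3.3. Following [MS], the stochasticity index is

$$D(P):=\sup_{s,a}\Bigl(1-\max_{s'}P(\{s'\}\mid s,a)\Bigr).$$

**Value Functions and Span.** We write $V^*$ and $Q^*$ for the optimal value functions and $h:=1/(1-\gamma)$ for the effective horizon. The *span* is $\operatorname{sp}(V^*):=\sup V^*-\inf V^*$, and it never exceeds $h$. In a finite communicating MDP it is also at most the diameter, whatever $\gamma$ is. Indeed, if a policy reaches $s'$ from $s$ at a random time $T$, then $V^*(s')-V^*(s)\le h(1-\mathbb E\gamma^T)\le\mathbb ET$.

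### 2.2 $W$-step MDPs and Predictability

In the $W$-MDP, the agent sees the state at times $0,W,2W,\dots$ and each time selects the next $W$ actions. Writing $r_t=r(s_t,a_t)$, its optimal value satisfies the Bellman equation (Bertsekas and Shreve, 1978)

$$V_W^*(s)=\sup_{\mathbf a\in\mathcal A^W}\mathbb E\Bigl[\sum_{t<W}\gamma^tr_t+\gamma^WV_W^*(s_W)\Bigm| s_0=s\Bigr]. \tag{3}$$

Throughout, $W\ge2$, $\delta\in(0,1)$, and $p:=1-\delta$. For $\eta\ge0$, an action $a$ is *$\eta$-good* at $s$ if $Q^*(s,a)\ge V^*(s)-\eta$.

**Definition 2.1** (Predictability). *An MDP is $(\delta,\eta)$-predictable if, for every state $s$, there is a distribution on $\mathcal A^W$ whose open-loop execution from $s_0=s$ satisfies*

$$\mathbb P(a_i\text{ is $\eta$-good at }s_i\text{ for all }i\le t)\ge p^t,\qquad t=0,\dots,W-1.$$

The agent only has to anticipate good actions. Noise that does not affect which actions are good is not counted.

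**Proposition 2.1.** *Each of the following conditions implies $(\delta,\eta)$-predictability.*

1. *$D(P)\le\delta$ and $\eta>0$.*
2. *$|\mathcal A|\le1/p$ and $\eta\ge0$.*
3. *The dynamics are $s_{t+1}=f(s_t,a_t)+\xi_t$ in $\mathbb R^d$, with i.i.d. noise satisfying $\mathbb P(\|\xi_t\|\le R)\ge p$. Every $f(\cdot,a)$ is $1$-Lipschitz, every $Q^*(\cdot,a)$ is $K$-Lipschitz, and $\eta>2K(W-1)R$.*

## 3 Exact Performance Bias on $W$-MDPs

In this section, we state the main theorem (Section 3.1). We then drop the span constraint and compare with the known bounds (Section 3.2).

### 3.1 The Worst Case for a Given Span

The formula uses the following constants:

$$C:=\sum_{t<W}\gamma^t(1-p^t),\qquad \nu:=\gamma^W(1-p^{W-1}),\qquad \theta:=(\gamma p)^{W-1},$$

$$\Sigma:=\sum_{t\ge0}\gamma^tp^{\,t-\lfloor t/W\rfloor},\qquad b:=\frac1{1-\gamma p},\qquad b':=1+\gamma\Sigma .$$

They satisfy $b\le\Sigma\le b'\le h$. For $B\ge0$, define

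$$\boxed{\ \Delta_W(\delta,B):=\frac{C+\nu\widetilde B}{1-\gamma^W},\qquad \widetilde B:=(1-\theta)\min\{B,b\}+\theta\min\{B,b'\}.\ } \tag{4}$$

**Theorem 3.1.** *Let $B\ge0$.*

*(a) If $\mathcal M$ is $(\delta,\eta)$-predictable and $\operatorname{sp}(V^*)\le B$, then for every state $s$,*

$$V^*(s)-V_W^*(s)\le\Delta_W(\delta,B)+\eta h .$$

*(b) Over all MDPs with $D(P)\le\delta$ and $\operatorname{sp}(V^*)\le B$,*

$$\sup_{\mathcal M,\,s}\ \bigl(V^*(s)-V_W^*(s)\bigr)=\Delta_W(\delta,B).$$

*The supremum is the same over finite MDPs.*

Since $B=h$ is always admissible, the theorem needs no assumption beyond those of (1). The formula has three regimes.

- For $B\le b$, an unobserved deviation costs the remaining rewards of its window, which gives $C$, and then the full span, which gives $\nu B$.
- For $b\le B\le b'$, the slope in $B$ is multiplied by $\theta$. In the worst instance, a window starting from the worst state already earns nothing before its last step.
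- For $B\ge b'$, the bias equals $h-\Sigma$. The worst state is now worthless to the $W$-step agent, even if a closed-loop agent can recover from it.

The next statement gives the order of magnitude and shows that very small MDPs attain it.

**Corollary 3.2.** *For all parameters,*

$$\Delta_W(\delta,B)\le\frac{\delta}{1-\gamma}\cdot\frac{W-1}{W}\Bigl(\frac W2+B\Bigr). \tag{5}$$

*If $W\le h$ and $B\le h$, then, up to universal constants,*

$$\Delta_W(\delta,B)\asymp\frac{\min\{1,\ \delta(W+B)\}}{1-\gamma}.$$

*For all parameters, some MDP with four states, two actions, $D(P)\le\delta$, and $\operatorname{sp}(V^*)\le B$ has bias at least $\Delta_W(\delta,B)/10$.*

The bias is therefore a small fraction of the value range whenever $\delta(W+B)\ll1$, however long the horizon is. For example, take $\gamma=0.999$, $W=5$, $\delta=0.01$, and $B=10$. Then (5) limits the bias to $0.1h$, while any valid bound that ignores the span is at least $h-\Sigma>0.88h$.

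The bound also survives the limit $\gamma\to1$ after multiplication by $1-\gamma$. In a finite MDP of diameter at most $B$, the optimal average reward drops by at most $\delta(W/2+B)$.

### 3.2 The Worst Case without a Span Constraint

Here we also allow a finite horizon $H$. In that case $\gamma=1$ is permitted, policies may depend on time, and the last window is truncated.

**Theorem 3.3.** *Let $H\in\mathbb N\cup\{\infty\}$, $A\ge2$, and $\bar p:=\max\{p,1/A\}$. Over finite MDPs with $A$ actions and $D(P)\le\delta$,*

$$\max_{\mathcal M,\,s}\ \bigl(V^*(s)-V_W^*(s)\bigr)=\sum_{t<H}\gamma^t\bigl(1-\bar p^{\,t-\lfloor t/W\rfloor}\bigr).$$

*The maximum is attained with $A+1$ states.*

**Corollary 3.4.** *Let $H=\infty$. For every $\gamma\in(0,1)$ and $W\ge2$, inequality (1) fails on an MDP with three states and two actions. On the other hand, $\Delta_W(\delta,B)\le h-\Sigma\le2\kappa\delta$, and $h-\Sigma$ is strictly smaller than the right-hand side of (2).*

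For a concrete case, take $\gamma=\delta=1/2$ and $W=2$. The bias can equal $4/7$, whereas (1) gives $5/9$.

## 4 Adaptive Windows

We now let the agent choose when to observe. An *adaptive policy* sees the state at times $0=t_0<t_1<\cdots$. At time $t_k$, it uses its past observations and private randomness to select a length $w_k\in\mathbb N\cup\{\infty\}$ and $w_k$ actions. The next observation is at $t_{k+1}=t_k+w_k$. Its observation cost is

$$N:=\mathbb E\sum_{k\ge0}\gamma^{t_k},\qquad\text{with }\gamma^\infty:=0.$$

A fixed window has cost $1/(1-\gamma^W)$. Let $V_W^{\rm ad}(s)$ be the supremum of the values at $s$ of adaptive policies whose cost from $s$ is at most this amount.

**Theorem 4.1.** *Over finite MDPs with $D(P)\le\delta$ and $\operatorname{sp}(V^*)\le B$,*

$$\sup_{\mathcal M,\,s}\ \bigl(V^*(s)-V_W^{\rm ad}(s)\bigr)=\Delta_W\bigl(\delta,\min\{B,pb\}\bigr).$$

*Hence the fixed window is minimax optimal among adaptive policies if and only if*

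$$B\le\frac{1-\delta}{1-\gamma(1-\delta)}.$$

Below the threshold, it is optimal to spread the observations evenly. Above it, it is optimal to concentrate them: an initial coin toss decides between observing at every step and never observing again. Neither schedule depends on the state. State-dependent windows may help in a particular environment, but they cannot improve on this worst-case guarantee.

## 5 Related Works

**Open-loop Execution.** The closest results are Theorem 2.1 of [MS] and the bound (2) of Li et al. (2025). The latter authors prove that their bound is tight as a function of their *open-loop consistency* parameter $\varepsilon$. That result determines neither the worst case as a function of $D(P)$ nor its dependence on the span. Rossi and Shell (2022) give computable, instance-specific value bounds under periodic observations.

**Simulation Lemmas and Delays.** Acting along the most likely trajectory of a mildly stochastic MDP goes back at least to Walsh et al. (2009), and we use this idea in Proposition 2.1. Lobel and Parr (2024) obtained a tight simulation lemma by tracking a geometric survival probability, and matched it with an absorbing example. Theorem 3.3 adapts this approach. Examples in which the agent must guess an unseen state are familiar from the study of delays (Derman et al., 2021).

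**Span and Recoverability.** The span is a standard complexity measure in RL (Bartlett and Tewari, 2009). In imitation learning, Ross et al. (2011) showed that bounding the cost of a single mistake removes a horizon factor. Charging each mistake separately in our problem would give $O(\delta W(1+B)h)$, a product of $W$ and $B$ where Corollary 3.2 has a sum. The first branch of our upper bound is a short span argument in the same spirit, applied to a whole window. To our knowledge, the complete formula (4) and its matching construction are new.

**Costly Observations.** Hansen et al. (1996) and Kapoor and Nair (2025) study how to choose observation times in a given MDP when sensing has a price. Theorem 4.1 addresses the worst case under a budget.

## 6 Discussion and Conclusions

We determined the worst-case performance bias of $W$-MDPs as a function of the discount factor, the window, the stochasticity, and the value span. For windows within the effective horizon, the relative bias is governed by $\delta(W+B)$, and the known quadratic dependence on the horizon is the extreme case $B\asymp h$. We also located the exact span at which fixed windows stop being minimax optimal.

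**Limitations and Future Works.** Our results concern optimal values. They add to the error of any learner in the $W$-MDP and do not change its sample complexity. When both the span and the number of actions are constrained, we know the worst case only within a factor of $10$. The exact constant in that case remains open, as does a finite-horizon version of (4).

## A Omitted Proofs

We write $G:=\sum_{t<W}(\gamma p)^t$. The proofs use the elementary identities of Lemma A.1, given in Appendix A.1.

**Proposition 2.1** (Sufficient conditions for predictability).

*Proof.* In case 1, let $f(x,a)$ be a successor of $(x,a)$ with probability at least $p$. Set $x_0=s$, choose $a_t$ to be $\eta$-good at $x_t$, and set $x_{t+1}=f(x_t,a_t)$. With probability at least $p^t$, we have $s_i=x_i$ for all $i\le t$.

In case 2, choose $a_0$ optimally and the other actions independently and uniformly. Given the states up to time $t$ and the earlier actions, $a_t$ is optimal with probability at least $1/|\mathcal A|\ge p$.

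In case 3, build $(x_t,a_t)$ as in case 1, using the given map $f$ and the tolerance $\eta-2K(W-1)R$. With probability at least $p^t$, we have $\|s_i-x_i\|\le iR$ for all $i\le t$. The claim follows because $V^*-Q^*(\cdot,a)$ is $2K$-Lipschitz. $\square$

**Theorem 3.1(a)** (Upper bound).

*Proof.* **Normalization.** Let $c:=h-\sup V^*\ge0$ and define

$$V:=V^*+c,\qquad U:=V_W^*+c+\eta h,\qquad \tilde r:=r+(1-\gamma)c+\eta .$$

Then $h-B\le V\le h$, $U\ge0$, and $\tilde r\ge0$. Every action $a$ that is $\eta$-good at $s$ satisfies $V(s)\le\tilde r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]$.

Set $L:=\sup(V-U)$ and $y:=h-\inf U$, so that

$$L\le y\le h,\qquad y\le L+B .$$

It suffices to prove $L\le\Delta_W(\delta,B)$.

Fix $s$ and execute the random action sequence of Definition 2.1. By (3),

$$U(s)\ge\mathbb E\Bigl[\sum_{t<W}\gamma^t\tilde r_t+\gamma^WU(s_W)\Bigr]. \tag{6}$$

Let $\tau$ be the first $t<W$ at which $a_t$ is not $\eta$-good, with $\tau=W$ if there is none. For $t<W$, the event $\{\tau>t\}$ has probability at least $p^t$ and is determined by the action sequence and $s_0,\dots,s_t$. Hence

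$$\mathbb E[\gamma^t\tilde r_t]\ge\mathbb E\bigl[\mathbf 1_{\tau>t}\bigl(\gamma^tV(s_t)-\gamma^{t+1}V(s_{t+1})\bigr)\bigr]. \tag{7}$$

**A recursion for the bias.** Summing (7) over $t<W$ and using (6) gives

$$V(s)-U(s)\le\mathbb E\bigl[\gamma^\tau V(s_\tau)-\gamma^WU(s_W)\bigr].$$

On $\{\tau=W\}$ the integrand is at most $\gamma^WL$. On $\{\tau<W\}$ it is at most

$$\gamma^\tau h-\gamma^W(h-y)=\sum_{t=\tau}^{W-1}\gamma^t+\gamma^Wy.$$

Since $\mathbb P(\tau\le t)\le1-p^t$ and $y\ge L$, taking the supremum over $s$ yields

$$L\le C+\gamma^WL+\nu(y-L)=C+\gamma\theta L+\nu y=:\Lambda .$$

Substituting $L\le\Lambda$ in the definition of $\Lambda$, we obtain

$$(1-\gamma\theta)\Lambda\le C+\nu y,\qquad\text{equivalently}\qquad(1-\gamma^W)\Lambda\le C+\nu(y-\Lambda). \tag{8}$$

By Lemma A.1, $\widetilde B$ is the minimum of $B$, $(1-\theta)b+\theta B$, and $\Sigma$. We show that $(1-\gamma^W)\Lambda\le C+\nu X$ for each of these three values $X$.

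**First branch.** We have $y-\Lambda\le y-L\le B$, and (8) applies.

**Second branch.** In (6), discard all rewards except the last, and apply (7) with $t=W-1$. With $q:=\mathbb P(\tau=W)\ge p^{W-1}$, this gives

$$U(s)\ge q\bigl(\gamma^{W-1}(h-B)-\gamma^WL\bigr)+(1-q)\gamma^W(h-y).$$

Discarding all rewards in (6) gives the same inequality with $0$ in place of $q$. The right-hand side is affine in $q$, so the inequality also holds with $p^{W-1}\in[0,q]$ in place of $q$. Taking the infimum over $s$,

$$h-y\ge\theta(h-B)-\gamma\theta L+\nu(h-y).$$

Rearranging,

$$y-\Lambda\le(1-\theta-\nu)h-C+\theta B=G-\theta+\theta B=(1-\theta)b+\theta B,$$

and (8) applies again.

**Third branch.** Since $y\le h$, (8) gives $(1-\gamma\theta)\Lambda\le C+\nu h=(1-\gamma\theta)(h-\Sigma)$. Thus $(1-\gamma^W)\Lambda\le(1-\gamma^W)(h-\Sigma)=C+\nu\Sigma$.

Together, the three branches give $L\le\Lambda\le\Delta_W(\delta,B)$. $\square$

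**Theorem 3.1(b)** (Exactness).

*Proof.* The upper bound follows from part (a) and Proposition 2.1 by letting $\eta\downarrow0$. For the lower bound we may assume $B\le b'$, because (4) is constant for $B\ge b'$. Write $\Delta=\Delta_W(\delta,B)$.

**Construction.** Let $\lambda:=B/b'$ and $\rho:=\max\{0,1-B/b\}$, so that $0\le\rho\le1-\lambda\le1$. Let

$$\alpha:=1\ \text{ if }B\le b,\qquad \alpha:=\frac{1-(1-\gamma)B}{\gamma\delta B}\ \text{ if }B>b.$$

In the second case, $b<B\le h$ gives $\alpha\in[0,1]$. In both cases,

$$B=1-\rho+\gamma(1-\delta\alpha)B. \tag{9}$$

The actions are $\{1,\dots,n\}$. A state consists of a *level* in $\{\text{top},\text{mid},\text{low}\}$, a *phase* $j\in\{0,\dots,W-1\}$, and a *label* in $\{1,\dots,n\}$.

The phase increases by one modulo $W$ at each step. Independently at each transition, a *redraw* occurs with probability $\delta$ and replaces the label by a uniform one. Otherwise the label is unchanged.

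An action *matches* if it equals the current label. A mismatch earns $0$ and leads to the low level. A match has the following effect.

| Level and phase | Reward | Next level without a redraw | Next level with a redraw |
|---|---|---|---|
| top, any $j$ | $1$ | top | top |
| mid, $j\le W-2$ | $1-\lambda$ | mid | top |
| low, $j\le W-2$ | $\rho$ | low | top with probability $\alpha$, else low |
| mid or low, $j=W-1$ | $1-\lambda$ | mid | mid |

Without a redraw the transition is deterministic, so $D(P)\le\delta$.

**Closed-loop value.** Put $\Sigma_j:=b+(\gamma p)^{W-1-j}(b'-b)\in[b,b']$. Then $\Sigma_0=\Sigma$, $\Sigma_{W-1}=b'=1+\gamma\Sigma_0$, and $\Sigma_j=1+\gamma p\Sigma_{j+1}$ for $j\le W-2$. Define

$$d(\text{top},j):=0,\qquad d(\text{mid},j):=\lambda\Sigma_j,\qquad d(\text{low},j):=B .$$

These recursions and (9) show that a match satisfies $d(s)=1-r+\gamma\,\mathbb E\,d(s')$ in every row of the table. Equivalently, $h-d(s)=r+\gamma\,\mathbb E[h-d(s')]$. For a mismatch, the right-hand side is $\gamma(h-B)\le h-d(s)$. Thus $h-d$ solves the Bellman optimality equation. It follows that $V^*=h-d$ and $\operatorname{sp}(V^*)=B$.

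**$W$-step value.** The states of phase $0$ form a closed set in the $W$-MDP. On them, define a function of the level by

$$u(\text{top}):=h-\Delta,\qquad u(\text{mid}):=h-\Delta-\lambda\Sigma,\qquad u(\text{low}):=h-\Delta-\widetilde B .$$

We have $\lambda\Sigma=(1-\theta)\lambda b+\theta B\le\widetilde B\le h$. So these three values are in nonincreasing order and differ by at most $h$.

Start at phase $0$ and level $z$, and fix any $\mathbf a\in\mathcal A^W$. Let $\sigma\ge1$ be the first time entered through a redraw, so $\mathbb P(\sigma>t)=p^t$. Three facts hold.

- Given $\sigma\le t$, the label at time $t$ is uniform, so $a_t$ matches with probability $1/n$. In particular, given $\sigma<W$, the level at time $W$ is low with probability at least $1-1/n$.
- For $t<\min\{\sigma,W\}$, the level is $z$ or low. The reward is therefore at most that of a match at level $z$ and phase $t$.
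- If $\sigma\ge W$ and $z\ne\text{top}$, the level at time $W$ is mid or low.

The events of conditional probability $1/n$ contribute at most $(\sum_{t<W}\gamma^t+\gamma^Wh)/n=h/n$. Hence

$$\mathbb E\Bigl[\sum_{t<W}\gamma^tr_t+\gamma^Wu(s_W)\Bigr]\le F(z)+\frac hn,$$

where

$$\begin{aligned}
F(\text{top})&=G+\gamma\theta\,u(\text{top})+\nu\,u(\text{low}),\\
F(\text{mid})&=(1-\lambda)G+\gamma\theta\,u(\text{mid})+\nu\,u(\text{low}),\\
F(\text{low})&=\rho(1-\theta)b+(1-\lambda)\theta+\gamma\theta\,u(\text{mid})+\nu\,u(\text{low}).
\end{aligned}$$

By Lemma A.1,

$$\begin{aligned}
F(\text{top})&=G+\gamma^W(h-\Delta)-\nu\widetilde B=h-\Delta,\\
F(\text{top})-F(\text{mid})&=\lambda(G+\gamma\theta\Sigma)=\lambda\Sigma,\\
F(\text{top})-F(\text{low})&=(1-\theta)(1-\rho)b+\theta\lambda(1+\gamma\Sigma)=\widetilde B .
\end{aligned}$$

So $F=u$. The Bellman operator in (3) is monotone and a $\gamma^W$-contraction, and iterating it from $u$ gives $V_W^*\le u+h/(n(1-\gamma^W))$ at phase $0$. At a top state of phase $0$, the bias is therefore at least $\Delta-h/(n(1-\gamma^W))$. Letting $n\to\infty$ completes the proof. $\square$

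**Corollary 3.2** (Order of the bias).

*Proof.* **Linear bound.** We use $1-p^t\le\delta t$ and $1-\gamma^W=h^{-1}\sum_{t<W}\gamma^t$. The mean of $t\in\{0,\dots,W-1\}$ under the decreasing weights $\gamma^t$ is at most $(W-1)/2$. Therefore

$$\frac{C}{1-\gamma^W}\le\delta h\,\frac{W-1}{2},\qquad\frac{\nu}{1-\gamma^W}\le\delta h\,\frac{W-1}{W}.$$

Together with $\widetilde B\le B$, these give (5).

**Order.** If $W\le h$, then $\gamma\ge1/2$ and $\gamma^W\ge1/4$. Let $m:=\min\{1,\delta W\}$. Since $1-p^t\asymp\min\{1,\delta t\}$, we have $C\asymp Wm$, $\nu\asymp m$, and $1-\gamma^W\asymp W/h$. Also $b\asymp\min\{h,1/\delta\}$, so Lemma A.1 and $B\le h$ give $\widetilde B\asymp\min\{B,1/\delta\}$. Thus

$$\Delta_W(\delta,B)\asymp\frac{hm}{W}\bigl(W+\min\{B,1/\delta\}\bigr).$$

Considering $\delta W\ge1$ and $\delta W<1$ separately gives the stated order.

**Two actions.** We use the MDPs $\mathcal N(n,B)$ of Lemma A.2. The loss of any policy is $\mathbb E\sum_t\gamma^tg_t$, where $g_t:=V^*(s_t)-Q^*(s_t,a_t)\ge0$. We bound the contribution of one window, for any starting state and any action sequence.

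In $\mathcal N(2,0)$, a mismatch costs $1$ and occurs at offset $t$ with probability at least $(1-p^t)/2$. The window contributes at least $C/2$.

In $\mathcal N(2,B_0)$ with $B_0:=\min\{B,b\}$, a mismatch costs $1+\gamma B_0\ge B_0$ at the top level and $1-(1-\gamma)B_0\ge\gamma\delta B_0$ at the low level. For $t\le W-2$, a match at time $t$ is followed by a mismatch at the top level with probability at least $\delta/2$. Whether or not $a_t$ matches, we get

$$\mathbb E[g_t+\gamma g_{t+1}\mid s_t]\ge\gamma\delta B_0/2 .$$

Summing with weights $\gamma^t$ counts each $\gamma^tg_t$ at most twice. So the window contributes at least $\gamma^W(W-1)\delta B_0/4\ge\nu\widetilde B/8$.

Finally, $\max\{C/2,\nu\widetilde B/8\}\ge(C+\nu\widetilde B)/10$. Summing over windows shows that one of the two MDPs has the claimed bias. $\square$

**Theorem 3.3** (Any horizon and number of actions).

*Proof.* For any policy, let $\tau$ be the first time it takes a nonoptimal action, with $\tau=H$ if there is none. Let $V_t^*$ be the optimal value from time $t$. Telescoping the Bellman equation gives

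$$V^*(s)=\mathbb E\Bigl[\sum_{t<\tau}\gamma^tr_t+\gamma^\tau V_\tau^*(s_\tau)\Bigr],$$

where the last term is zero if $\tau=H$. Since rewards lie in $[0,1]$,

$$V^*(s)-V^\pi(s)\le\sum_{t<H}\gamma^t\,\mathbb P(\tau\le t). \tag{10}$$

In each window, use construction 1 of Proposition 2.1 if $p\ge1/A$, and construction 2 otherwise. As the MDP is finite, both can use exactly optimal actions. Conditioning on successive windows gives $\mathbb P(\tau>kW+i)\ge\bar p^{\,k(W-1)+i}$ for $0\le i<W$. With (10), this proves the upper bound.

For the lower bound, take the states $\{1,\dots,A\}$ and an absorbing state with zero reward. In state $i$, action $i$ earns $1$. It keeps the state with probability $\bar p$ and moves to each other nonabsorbing state with probability $(1-\bar p)/(A-1)\le\bar p$. Every other action earns $0$ and leads to absorption.

Then $D(P)=1-\bar p\le\delta$ and $V^*(i)=\sum_{t<H}\gamma^t$. A policy is rewarded at time $t$ only if $a_j=s_j$ for all $j\le t$. If $W\nmid j$, a $W$-step policy fixes $a_j$ before $s_j$ is drawn, so $a_j=s_j$ has conditional probability at most $\bar p$. Hence $\mathbb Er_t\le\bar p^{\,t-\lfloor t/W\rfloor}$. $\square$

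**Corollary 3.4** (Comparison with known bounds).

*Proof.* For $A=2$ and $\delta\le1/2$, the MDP just constructed has $D(P)=\delta$ and bias $h-\Sigma$. This bias is at most $\kappa^*\delta$ and equals $\kappa^*\delta+o(\delta)$ as $\delta\to0$, where

$$\kappa^*:=\sum_{t\ge0}\bigl(t-\lfloor t/W\rfloor\bigr)\gamma^t=\frac{\gamma}{(1-\gamma)^2}-\frac{\gamma^W}{(1-\gamma)(1-\gamma^W)} .$$

Since $1-\gamma^W<W(1-\gamma)$, we have $\kappa^*>\kappa$. So (1) fails for small $\delta$.

The inequality $h-\Sigma\le\kappa^*\delta$ holds for every $\delta$, because $1-p^k\le k\delta$. Next, $\kappa=\sum_{W\nmid t}t\gamma^t$. The terms of $\kappa^*$ with $W\nmid t$ sum to at most $\kappa$. So do the remaining terms, since $k(W-1)\gamma^{kW}\le(kW-1)\gamma^{kW-1}$ for $k\ge1$. Hence $\kappa^*\le2\kappa$. Lemma A.1 gives $\Delta_W(\delta,B)\le h-\Sigma$.

Finally, with $\varepsilon_0:=1-p^{W-1}$,

$$h-\Sigma=\frac{C+\nu h}{1-\gamma\theta}\le\frac{\gamma h\,\varepsilon_0}{1-(1-\varepsilon_0)\gamma^W}.$$

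The last expression is strictly increasing in $\varepsilon_0$, and (2) is its value at $3\varepsilon_0$. $\square$

**Theorem 4.1** (Adaptive windows).

*Proof.* Let $\zeta:=\log(\gamma p)/\log\gamma>1$. For $x\in[0,1]$, define

$$\varphi_B(x):=h-b-(h-B)x+(b-B/p)\,x^\zeta .$$

For $w\in\mathbb N\cup\{\infty\}$, we have $(\gamma^w)^\zeta=(\gamma p)^w$, so

$$\varphi_B(\gamma^w)=\sum_{t<w}\gamma^t(1-p^t)+\gamma^w(1-p^{w-1})B. \tag{11}$$

In particular, $\Delta_W(\delta,B)=\varphi_B(\gamma^W)/(1-\gamma^W)$ for $B\le b$. Since $\gamma(h-pb)=h-b$,

$$\Delta_W(\delta,pb)=(h-b)\,\frac{1-\gamma^{W-1}}{1-\gamma^W}. \tag{12}$$

**Upper bound.** If $B\le pb$, use the fixed window and Theorem 3.1. Otherwise, let $\omega:=\gamma^{W-1}(1-\gamma)/(1-\gamma^W)$. With probability $\omega$, observe at every step and act optimally. With probability $1-\omega$, play forever the optimal actions along the most likely trajectory, without observing again.

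The cost is $\omega h+1-\omega=1/(1-\gamma^W)$. By (10), the second option loses at most $\sum_t\gamma^t(1-p^t)=h-b$. The total loss is thus at most $(1-\omega)(h-b)$, which equals (12).

**Lower bound.** It suffices to treat $B\le pb$, since the class of MDPs grows with $B$. Consider any adaptive policy $\pi$ in $\mathcal N(n,B)$ with cost $N\le1/(1-\gamma^W)$. Telescoping $V^*$ over its windows and applying Lemma A.2 and (11) to each one gives

$$V^*(s)-V^\pi(s)\ge\mathbb E\sum_k\gamma^{t_k}\varphi_B(\gamma^{w_k})-\frac{Nh}{n}.$$

Because $B\le pb$, the function $\varphi_B$ is convex. Moreover, $\mathbb E\sum_k\gamma^{t_k}=N$ and $\mathbb E\sum_k\gamma^{t_k}\gamma^{w_k}=N-1$. By Jensen's inequality, the expectation above is at least $N\varphi_B(x)$, where $x:=1-1/N$.

Put $\mu:=N(1-\gamma^W)\in(0,1]$, so that $\gamma^W=\mu x+(1-\mu)$. Since $\varphi_B(1)=B-B/p\le0$, convexity gives $\varphi_B(\gamma^W)\le\mu\,\varphi_B(x)$. Therefore

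$$V^*(s)-V^\pi(s)\ge\frac{\varphi_B(\gamma^W)}{1-\gamma^W}-\frac{h^2}{n}=\Delta_W(\delta,B)-\frac{h^2}{n}.$$

Letting $n\to\infty$ proves the formula. The last claim of the theorem follows from Theorem 3.1(b), because $\Delta_W(\delta,\cdot)$ is nondecreasing, is strictly increasing on $[0,b]$, and $pb<b$. $\square$

### A.1 Technical Lemmas

**Lemma A.1.** *The following identities hold:*

$$\nu+\gamma\theta=\gamma^W,\qquad C=(1-\gamma^W)h-G,\qquad G=(1-\theta)b+\theta=(1-\gamma\theta)\Sigma,$$

$$\Sigma=(1-\theta)b+\theta b',\qquad C+\nu h=(1-\gamma\theta)(h-\Sigma),\qquad C+\nu\Sigma=(1-\gamma^W)(h-\Sigma).$$

*Moreover, $b\le\Sigma\le b'\le h$, and*

$$\widetilde B=\min\{B,\ (1-\theta)b+\theta B,\ \Sigma\},\qquad\min\{B,b\}\le\widetilde B\le2\min\{B,b\}.$$

*Proof.* The first line follows by summing geometric series, grouping the terms of $\Sigma$ by windows. The second line follows from the first by substitution.

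Termwise comparison gives $b\le\Sigma\le h$, and hence $\Sigma\le1+\gamma\Sigma\le h$. The formula for $\widetilde B$ is then checked on each of $[0,b]$, $[b,b']$, and $[b',\infty)$. The last inequalities follow from

$$b\le\Sigma=b\,\frac{1-(\gamma p)^W}{1-\gamma\theta}\le b\,\frac{1-(\gamma p)^W}{1-(\gamma p)^{W-1}}\le2b.\qquad\square$$

For $0\le B\le b$, let $\mathcal N(n,B)$ be the following MDP. It has the levels top and low and no phase. Its labels, redraws, and mismatches are as in the proof of Theorem 3.1(b). A match at the top level earns $1$ and stays at the top. A match at the low level earns $1-B/b$ and moves to the top exactly when a redraw occurs.

**Lemma A.2.** *In $\mathcal N(n,B)$ we have $D(P)\le\delta$, and $V^*$ equals $h$ at the top level and $h-B$ at the low level. For every state $s$ and every action sequence of length $w\in\mathbb N\cup\{\infty\}$,*

$$V^*(s)-\mathbb E\Bigl[\sum_{t<w}\gamma^tr_t+\gamma^wV^*(s_w)\Bigr]\ge\sum_{t<w}\gamma^t(1-p^t)+\gamma^w(1-p^{w-1})B-\frac hn .$$

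*Proof.* Transitions without a redraw are deterministic, so $D(P)\le\delta$. The stated values satisfy the Bellman equation under a match, because $B=B/b+\gamma pB$. A mismatch yields $\gamma(h-B)\le h-B$. This identifies $V^*$.

Let $d:=h-V^*(s)\in\{0,B\}$, and let $\sigma$ be the first time entered through a redraw. Before $\sigma$ the level cannot rise, so each reward is at most $1-d/b$. From $\sigma$ on, each action matches with probability $1/n$. Therefore

$$\mathbb E\sum_{t<w}\gamma^tr_t\le(b-d)\bigl(1-(\gamma p)^w\bigr)+\frac1n\sum_{t<w}\gamma^t .$$

Suppose $w<\infty$. If $\sigma>w$, then $h-V^*(s_w)\ge d$. Given $\sigma<w$, the last action is a mismatch with probability $1-1/n$, in which case $h-V^*(s_w)=B$. Hence

$$\mathbb E\,V^*(s_w)\le h-p^wd-(1-p^{w-1})B+\frac hn .$$

Insert both estimates into the left-hand side of the claim. The terms in $d$ cancel, and the error terms sum to $h/n$. For $w=\infty$ the terminal term vanishes and the first estimate suffices. $\square$
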